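# A Short Proof of a Corrected Form of Grossberg's Pavlovian Pattern Learning Theorem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This note corrects, and gives a short proof of, Grossberg's 1971 theorem that a bounded neural network learns a spatial pattern if its stimuli are presented and paired often enough. The pairing hypothesis is evaluated along the cell with the largest relative transmitter, and this cell can change with time. The theorem is proved as printed if the cell changes only finitely often, or if the exponential weights in the hypothesis are uniformly bounded. With neither restriction the printed statement is false, as an explicit five-cell network shows. The same proof establishes it with neither restriction once the weight includes a factor for each change of cell. In all three cases, one of the original hypotheses and half of another can be dropped.

*Abbreviations:* CS, conditioned stimulus; UCS, unconditioned stimulus.

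## 1. INTRODUCTION

Theorem 1 of Grossberg's note [1] gives conditions under which the relative potentials and transmitters of a nonlinear network converge to the weights of a UCS pattern. Here convergence is derived from the positivity of a linear system and one telescoping sum. Only upper bounds are estimated. The proof needs no classification of oscillations, no prior proof that limits exist, and no second argument for minima.

The statement in ref. 1 cannot be proved without qualification. If its piecewise constant indices may jump infinitely often on $[0,\infty)$, then Proposition 1 below is a counterexample. Theorem 1 below covers the printed statement for finitely many jumps or bounded weights, and a corrected statement for infinitely many jumps.

Ref. 1 prints no proofs. The closest earlier work is Grossberg's chapter [2], which proves two general learning theorems for such networks, together with his limit and oscillation theorems [3]. I know of no later simplification. I have had access only to the opening of ref. 2, so I make no line-by-line comparison with it, and the counterexample concerns the wording of ref. 1.

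The ratio equations (6)–(7) are Grossberg's. As I recall it, his analysis of oscillations also contains the monotonicity and ordering properties reproved in Steps 1 and 2. The use of a nonincreasing maximum is standard in consensus theory as well; see Moreau [4], whose convergence theorem assumes bounded rates and uniform connectivity, neither of which is available here. No result of these papers is assumed below.

## 2. LEARNING AS THE DESCENT OF A CEILING

Informally, the argument runs as follows. Fix a cell that receives the UCS. Consider its share of the input, its share of the total potential, and its share of the transmitter of each CS cell. The largest of these shares is a ceiling that never rises.

Suppose that the ceiling stays a fixed distance above the input share. The UCS then pushes the potential down until a transmitter holds the ceiling. From then on, each period of practice lowers the ceiling by at least a fixed multiple of one term of a divergent series, which is impossible. So in the limit no cell has more than its proper share. Since shares add up to one, no cell has less.

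The only delicate point occurs when the ceiling passes from one CS cell to another. At that moment the two cells have equal *relative* transmitters, but their *total* transmitters may differ. The weight in ref. 1 does not record this difference.

## 3. MATHEMATICAL RESULTS

Let $I$ and $J$ be finite nonempty sets, and let $\theta_i\ge0$ with $\sum_{i\in I}\theta_i=1$. Fix a solution on $[0,\infty)$, with nonnegative initial data, of

$$\dot x_i=Ax_i+\sum_{k\in J}B_kz_{ki}+\theta_iC, \tag{1}$$

$$\dot z_{ji}=D_jz_{ji}+E_jx_i\qquad(i\in I,\ j\in J). \tag{2}$$

The coefficients may be nonlinear functionals. We use only that, along the solution, they are continuous functions of $t$ with $B_j,E_j,C\ge0$. Put

$$x=\sum_ix_i,\qquad z_j=\sum_iz_{ji},\qquad X_i=x_i/x,\qquad Z_{ji}=z_{ji}/z_j,$$

where the totals $x,z_j$ are initially positive so that the ratios are defined. *Perfect learning* means that $X_i(t)\to\theta_i$ and $Z_{ji}(t)\to\theta_i$ as $t\to\infty$, for all $i$ and $j$.

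A piecewise constant index $m:[0,\infty)\to J$ has finitely many jumps, or *switches*, in each bounded interval. We take it to be right-continuous, and write $z_m(t)=z_{m(t)}(t)$, and likewise $D_m$ and $E_m$. Following ref. 1, define

$$f(S,t)=\int_S^tC(v)\exp\Big(\int_v^tA\Big)dv,\qquad w_m(S,t)=\exp\Big(-\int_S^tD_m\Big),$$

$$L[m,g;S,T]=\int_S^Tw_m(S,t)E_m(t)g(t)\,dt. \tag{3}$$

Let $M(i)$ and $m(i)$ select, at each time, an index $j$ at which $Z_{ji}$ is largest and smallest, respectively. They are taken to be piecewise constant, as the definition of $L$ in ref. 1 requires. Theorem 1 of ref. 1 asserts perfect learning under these conditions:

(i) the variables $x_i$ and $z_{ji}$ are bounded;

(ii) $L[j,x;0,\infty]=\infty$ for all $j$;

(iii) $\int_0^\infty Cx^{-1}dt=\infty$;

(iv) there are $\epsilon>0$ and, for each $i$, an increasing sequence $S_{in}\to\infty$ with

$$\sum_n\frac{L[M(i),f(S_{in},\cdot);S_{in},S_{i,n+1}]}{\epsilon+L[M(i),x;S_{in},S_{i,n+1}]}=\infty; \tag{4}$$

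(iv′) the same holds with $m(i)$ in place of $M(i)$, possibly along other sequences.

Between switches, $w_m$ is the integrating factor for $z_m$. To remain one across switches it must be replaced by the *corrected weight*

$$w_m^*(S,t)=w_m(S,t)\prod_{S<\tau\le t}\frac{z_m(\tau-)}{z_m(\tau)}, \tag{5}$$

where $\tau$ runs over the switches. The two weights agree when there is no switch.

**Theorem 1.** *Assume (i), (iii) and (iv). Suppose that for each $i$ one of the following applies:*

*(a) $M(i)$ has finitely many switches;*

*(b) $w_{M(i)}(S_{in},t)$ is bounded uniformly in $n$ and $t\in[S_{in},S_{i,n+1}]$;*

*(c) the functional $L$ in (4) is formed with the corrected weight (5).*

*Then learning is perfect.*

Conditions (ii) and (iv′) are not needed. Cases (b) and (c) allow infinitely many switches. Case (b) holds, for example, if the $D_j$ are bounded below and the gaps $S_{i,n+1}-S_{in}$ are bounded. In cases (a) and (c), the proof also gives the variant noted in ref. 1: condition (i) can be omitted if $\epsilon$ in the $n$th term of (4) is replaced by $z_{M(i)}(S_{in})$.

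The learning criterion supplied by Corollary 1 of ref. 1 needs no correction.

**Corollary 1.** *Learning is perfect if (i) holds together with*

*(v) $\int_0^\infty E_j\,dt=\infty$ for all $j$, and*

*(vi) for some $K_1,K_2>0$, one has $f(S,t)\ge K_1$ whenever $S\ge0$ and $t\ge S+K_2$.*

The general statement does need one.

**Proposition 1.** *There is a system (1)–(2) with $|I|=2$, $|J|=3$ and smooth bounded coefficients that satisfies (i)–(iv) and (iv′) with the uncorrected weight, but in which no $X_i$ or $Z_{ji}$ tends to $\theta_i$.*

As observed in ref. 1, positive path weights $\beta_{ji}$ require no further argument. If $B_kz_{ki}$ and $E_jx_i$ are replaced by $B_k\beta_{ki}z_{ki}$ and $E_j\beta_{ji}^{-1}x_i$, then the results apply to the variables $x_i$ and $\beta_{ji}z_{ji}$.

## 4. PROOF OF THEOREM 1

**Positivity.** Let $(p,q_j)$ solve (1)–(2) in place of $(x_i,z_{ji})$, with a constant $\alpha\ge0$ in place of $\theta_i$. If $p$ and all $q_j$ are nonnegative at time $S$, they remain so. Indeed, multiplication by $\exp(-\int_S^tA)$ and $\exp(-\int_S^tD_j)$ gives a linear system with nonnegative coefficients, input and initial data, whose Picard iterates are nonnegative. Consequently $\dot p\ge Ap+\alpha C$, and so $p(t)\ge\alpha f(S,t)$.

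This applies to $(x_i,z_{ji})$, and with $\alpha=1$ to the totals. The totals stay positive because $\dot x\ge Ax$ and $\dot z_j\ge D_jz_j$. Thus all ratios lie in $[0,1]$, and the quotient rule gives

$$x\dot X_i=\sum_kB_kz_k(Z_{ki}-X_i)+C(\theta_i-X_i), \tag{6}$$

$$z_j\dot Z_{ji}=E_jx\,(X_i-Z_{ji}). \tag{7}$$

**Step 1: the ceiling never rises.** Fix $i$ and put

$$Y=\max_jZ_{ji},\qquad U=\max\{\theta_i,X_i,Y\}.$$

For any $S$, positivity applies to $p=U(S)x-x_i$ and $q_j=U(S)z_j-z_{ji}$, with $\alpha=U(S)-\theta_i$. It shows that, for $t\ge S$, we have $U(t)\le U(S)$ and

$$x(t)\,[U(S)-X_i(t)]\ge[U(S)-\theta_i]\,f(S,t). \tag{8}$$

Hence $U$ decreases to $\theta_i+\delta$ for some $\delta\ge0$. Suppose, for a contradiction, that $\delta>0$.

**Step 2: eventually $U=Y$.** On any interval where $X_i>Y$, we have $X_i=U\ge\theta_i+\delta$. There $\dot X_i\le-\delta C/x$ by (6), and $Y$ is nondecreasing by (7). By (iii), the inequality $X_i>Y$ cannot hold for all time. Once it fails it never holds again, since $X_i-Y$ is continuous and is nonincreasing wherever it is positive. So $U=Y$ from some time on.

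**Step 3: the series telescopes.** Write $M=M(i)$ and $[S,T]=[S_{in},S_{i,n+1}]$, with $n$ large. Let $w(t)$ be the weight used in $L$ on this interval.

Between switches, $(wz_M)'=wE_Mx$. In case (a) there are no switches in $[S,T]$, and in case (c) the product $wz_M$ is continuous across them. In both cases, therefore,

$$w(t)z_M(t)=z_M(S)+L[M,x;S,t]. \tag{9}$$

In case (b), $wz_M$ is uniformly bounded. So in every case (i) provides a constant $K\ge\epsilon$, independent of $n$, such that

$$w(t)z_M(t)\le\Lambda(t):=K+L[M,x;S,t]\qquad(S\le t\le T).$$

Put $y(t)=U(S)-U(t)$. By Step 2, $y=U(S)-Z_{Mi}$ on $[S,T]$. Thus $y$ is continuous and piecewise $C^1$, with $y(S)=0$ and $\dot y\ge0$. Between switches, (7) and (8) give

$$(\Lambda y)'\ \ge\ w\,(z_M\dot y+E_Mxy)\ =\ wE_Mx\,[U(S)-X_i]\ \ge\ \delta\,wE_Mf(S,\cdot).$$

Integrating over $[S,T]$, we obtain

$$U(S)-U(T)\ \ge\ \delta\,\frac{L[M,f(S,\cdot);S,T]}{K+L[M,x;S,T]}. \tag{10}$$

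The right side is at least $\delta\epsilon/K$ times the $n$th term of (4). The left sides telescope to a finite sum. This contradicts (iv), so $\delta=0$.

**Step 4: upper bounds suffice.** We now know that $\limsup X_i\le\theta_i$ and $\limsup Z_{ji}\le\theta_i$ for all $i$ and $j$. Since $X_i=1-\sum_{l\ne i}X_l$, it follows that

$$\liminf X_i\ge1-\sum_{l\ne i}\theta_l=\theta_i.$$

The same reasoning applies to $Z_{ji}$. ∎

For the variant without (i), identity (9) allows $K=z_M(S)$ on each interval. The right side of (10) is then exactly $\delta$ times the $n$th term of the modified series.

## 5. PROOFS OF COROLLARY 1 AND PROPOSITION 1

**Proof of Corollary 1.** Step 1 applies unchanged. By (vi), $x(t)\ge f(0,t)\ge K_1$ for $t\ge K_2$. Hence (i) and (v) give $\int_0^\infty E_jx/z_j\,dt=\infty$, and variation of constants in (7) yields $\limsup Z_{ji}\le\limsup X_i$. Letting first $t$ and then $S$ tend to infinity in (8), we get

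$$\limsup X_i\le\theta_i+\delta-\delta K_1/\sup x.$$

If $\delta>0$, these bounds contradict $U\to\theta_i+\delta$. So $\delta=0$, and Step 4 finishes the proof. ∎

**Proof of Proposition 1.** For convenience, translate time so that it starts at $2\pi$. Take $I=\{1,2\}$, $J=\{3,4,5\}$ and $(\theta_1,\theta_2)=(\frac14,\frac34)$. Define the following functions.

| $j$ | $z_j$ | $\eta_j$ | $H_j$ |
|---|---|---|---|
| 3 | $e^{\cos t}$ | $1/(t-\frac12\sin t)$ | $(1-\frac12\cos t)/(t-\frac12\sin t)$ |
| 4 | $e^{-\cos t}$ | $1/t$ | $1/t$ |
| 5 | $1$ | $0$ | $1$ |

In each row, $0\le\eta_j<\frac12$ and $\dot\eta_j=-H_j\eta_j$. Choose the smooth bounded coefficients

$$C=4/t,\qquad A=-1-4/t,\qquad B_4=1/z_4,\qquad B_3=B_5=0,$$

$$E_j=H_jz_j,\qquad D_j=\dot z_j/z_j-H_j.$$

Substitution shows that

$$x_1=x_2=\tfrac12,\qquad z_{j1}=(\tfrac12+\eta_j)z_j,\qquad z_{j2}=(\tfrac12-\eta_j)z_j$$

is a positive solution of (1)–(2). Every ratio tends to $\frac12$, which is neither $\theta_1$ nor $\theta_2$.

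The solution is bounded and $x=1$, so (i) and (iii) hold. Condition (ii) holds because

$$L[j,x;2\pi,T]=z_j(2\pi)\Big(\exp\int_{2\pi}^TH_j-1\Big)\to\infty.$$

It remains to check (iv) and (iv′). The index $M(1)=m(2)$ equals 3 where $\sin t>0$ and 4 where $\sin t<0$. Along it, $-D_m=|\sin t|+H_m$. The index $m(1)=M(2)$ is constantly 5, and $-D_5=E_5=1$. If $m$ is either of these two indices, then

$$\sin^2t\le-D_m\le2,\qquad \frac1{9t}\le E_m\le1.$$

In particular,

$$e^{(t-S-1)/2}\le w_m(S,t)\le e^{2(t-S)}.$$

Take $S_n=4n\log n$ for $n\ge3$. Since $S_{n+1}-S_n\ge4\log n+4$, we have $w_m(S_n,t)\ge n^2$ on $[S_{n+1}-1,S_{n+1}]$. Therefore

$$R_n:=\int_{S_n+1}^{S_{n+1}}w_m(S_n,t)E_m(t)\,dt\ \ge\ \frac{n^2}{9S_{n+1}}\to\infty.$$

The interval $[S_n,S_n+1]$ contributes at most $e^2$ to $L[m,x;S_n,S_{n+1}]$. For $S_n+1\le t\le S_{n+1}$, the bound $A\ge-2$ gives

$$f(S_n,t)\ge e^{-2}\int_{t-1}^tC\,dv\ge\frac{4e^{-2}}{S_{n+1}}.$$

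For any $\epsilon>0$, the $n$th term of (4), formed with the index $m$, is thus at least

$$\frac{4e^{-2}}{S_{n+1}}\cdot\frac{R_n}{\epsilon+e^2+R_n}.$$

The second factor tends to 1, and $\sum1/(n\log n)=\infty$. Hence (iv) and (iv′) hold for both values of $i$. ∎
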